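\documentclass[10pt]{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\thetav}{\bm\theta}
\newcommand{\etav}{\bm\eta}
\newcommand{\Mv}{\mathbf M}
\newcommand{\Xv}{\mathbf X}
\newcommand{\Yv}{\mathbf Y}
\newcommand{\Uv}{\mathbf U}
\newcommand{\Vv}{\mathbf V}
\newcommand{\Qv}{\mathbf Q}
\newcommand{\Iv}{\mathbf I}
\newcommand{\ev}{\mathbf e}
\newcommand{\vv}{\mathbf v}
\newcommand{\wv}{\mathbf w}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}

\title{A Short Proof of the Optimal Calibration of Multivariate Laplace Mechanisms with an Application to Frequency Tables}
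\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian differential privacy (GDP) measures the privacy of a released statistic by the difficulty of a hypothesis test. Kim, Lee, Kwak and Jung found the smallest amount of Laplace noise that makes every multivariate statistic of a given $L_1$-sensitivity $\mu$-GDP, and showed that some statistics need strictly less. We give a short, self-contained proof of their full theorem. Both privacy guarantees follow from one bound on the derivative of the power of an arbitrary test, so that no Laplace trade-off function is computed, and neither induction on the dimension nor compactness is used. The same bound shows that their noise level is optimal for a given statistic exactly when its $L_1$- and $L_2$-sensitivities agree, and provides an explicit smaller level otherwise. Their dominance theorem for the rank-deficient James--Stein mechanism is also derived, by differentiating a change of variables.
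\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical summaries of personal records are commonly protected by adding random noise before release. Differential privacy \citep{dwork2006} makes this protection precise, and leads to the question of how little noise is enough. In this paper, we consider this question under Gaussian differential privacy, or GDP \citep{dong2022}.

Let $\thetav:\Xc^n\to\Real^p$ be a statistic of a data set $S=(x_1,\dots,x_n)$. The Laplace mechanism with scale $b>0$ releases
\begin{equation}\label{eq:mech}
 \Mv_{\Lap}(S;b)=\thetav(S)+b\Xv,\qquad
 \Xv\text{ has density } f(\xv)=2^{-p}e^{-\|\xv\|_1}.
\end{equation}
Write $\Phi$ and $\phi$ for the standard normal distribution function and density. \citet[Theorem 13]{kim2022} proved that
\[
 b_\mu^{\Delta_1}=\frac{\Delta_1}{-2\log\{2\Phi(-\mu/2)\}}
\]
is the smallest scale at which \eqref{eq:mech} is $\mu$-GDP for all statistics of $L_1$-sensitivity at most $\Delta_1$, and that for $p\ge2$ some of these statistics admit a smaller scale. Our main purpose is to give a simpler proof of this theorem, which is stated in full as Theorem~\ref{thm:main}.

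The shortest proof that we can assemble from the literature has four steps. First, the $p$-variate trade-off function is bounded by a univariate one, by comparing tensor products with compositions one coordinate at a time \citep[Theorem 4.3]{awan2022}. Second, the three branches of the univariate trade-off function are found from the Neyman--Pearson lemma \citep{dong2022}. Third, these branches are compared with the Gaussian curve. \citet{kim2022} do so by a sign analysis of successive derivatives, while \citet{terada2026} treat the curved branch more quickly through the log-concavity of $\Phi$; the univariate result also appears in \citet[Proposition 15.1]{deng2025}. Fourth, to obtain a smaller scale when $p\ge2$, \citet{kim2022} compute the bivariate trade-off function, which involves the Lambert $W$ function, and then use a compactness argument with a separate treatment of the endpoints.

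We replace all four steps by one calculation. We fix an arbitrary test and move the center of the noise along the segment from $\thetav(S)$ to $\thetav(S')$. The derivative of the rejection probability is the covariance of the test with a weighted sum of random signs. Bounding this covariance and integrating gives the sharp constant and the strict improvement together, in every dimension. The improvement is explicit, and applies to every statistic for which an improvement is possible (Corollary~\ref{cor:opt}).

We note that the ingredients have precedents. Controlling the measure of a translated set through its derivative, on a quantile scale, is the method of shift inequalities; see \citet{bobkov1999}. The first two bounds in \eqref{eq:diff} below are an infinitesimal form of the fact that pure differential privacy for large groups leads to the Laplace trade-off function \citep{dong2022,awan2022}. The $L_2$-sensitivity has been used for Laplace noise under the $(\varepsilon,\delta)$ criterion by \citet{andersson2024}. What we add is the third bound in \eqref{eq:diff}, and the observation that the three bounds combine into a single monotone weight on the Gaussian quantile scale. None of the results just cited is used in our proofs.

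In Section~\ref{sec:gdp}, we recall the definitions. The calibration theorem and its consequences are given in Section~\ref{sec:lap}. For completeness, Section~\ref{sec:js} treats the other principal result of \citet{kim2022}, on James--Stein mechanisms. Some remarks are collected in Section~\ref{sec:disc}, and all proofs are in the Appendix.

\subsection{Gaussian differential privacy and the power of tests}\label{sec:gdp}

Write $S\sim S'$ if the two data sets differ in exactly one record. We assume that $\Xc$ has at least two points, so that such pairs exist. The sensitivity space and the $L_r$-sensitivity of $\thetav$ are
\[
 \Sc_{\thetav}=\{\thetav(S')-\thetav(S):S\sim S'\},\qquad
 \Delta_r(\thetav)=\sup_{\wv\in\Sc_{\thetav}}\|\wv\|_r\quad(1\le r\le\infty).
\]
A test is a measurable function $\psi$ with values in $[0,1]$. The trade-off function of two random vectors is $T(\Yv,\Yv')(\alpha)=\inf\{1-\E\psi(\Yv'):\E\psi(\Yv)\le\alpha\}$. For $N(0,1)$ and $N(\mu,1)$ it is $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, and a mechanism $\Mv$ is called $\mu$-GDP if $T(\Mv(S),\Mv(S'))\ge G_\mu$ whenever $S\sim S'$. Since $G_\mu$ is decreasing, $T(\Yv,\Yv')\ge G_\mu$ means precisely that
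\begin{equation}\label{eq:test}
 \Phi^{-1}\{\E\psi(\Yv')\}\le\Phi^{-1}\{\E\psi(\Yv)\}+\mu
 \quad\text{for every test }\psi,
\end{equation}
where $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. Applying the bijection $\yv\mapsto(\yv-\thetav(S))/b$ to the output of \eqref{eq:mech}, we see that
\begin{equation}\label{eq:reduce}
 \Mv_{\Lap}(\cdot;b)\text{ is $\mu$-GDP}
 \iff T(\Xv,\Xv+\vv)\ge G_\mu\ \text{ for all }\vv\in\Sc_{\thetav}/b.
\end{equation}

\section{Calibration of Laplace mechanisms by a derivative bound}\label{sec:lap}

In this section, we state a lemma on shifts of the Laplace vector $\Xv$, and use it first for a class of statistics and then for a given statistic.

\subsection{Calibration to the $L_1$-sensitivity}

Let $h(s)=\phi(s)/\Phi(-s)$ be the normal hazard rate, that is, the derivative of $-\log\Phi(-s)$. It is strictly increasing, because $1/h(s)=\int_0^\infty e^{-sy-y^2/2}\,dy$. For $\mu>0$ and $a\ge0$, define
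\[
 H(\mu,a)=\int_{-\mu/2}^{\mu/2}h(|s|\vee a)\,ds,
\]
where $\vee$ denotes the maximum. Then
\begin{equation}\label{eq:H}
 H(\mu,0)=-2\log\{2\Phi(-\mu/2)\}=\Delta_1/b_\mu^{\Delta_1},\qquad
 H(\mu,a)>H(\mu,0)\ \text{ for }a>0.
\end{equation}

\begin{lem}\label{lem:shift}
Let $\mu>0$, $a\ge0$ and $\vv\in\Real^p$, and put $W=\sum_{i=1}^p v_i\sgn(X_i)$.
\begin{itemize}
\item[(i)] If $\|\vv\|_1\le H(\mu,a)$ and $\E|W|\le2\Phi(-a)H(\mu,a)$, then $T(\Xv,\Xv+\vv)\ge G_\mu$.
\item[(ii)] If $T(\Xv,\Xv+\vv)\ge G_\mu$, then $\|\vv\|_\infty\le H(\mu,0)$.
\end{itemize}
\end{lem}

The signs $\sgn(X_i)$ are independent and uniform on $\{-1,1\}$. Since $|W|\le\|\vv\|_1$, the second condition in part (i) follows from the first when $a=0$. When $\vv$ has two nonzero coordinates, the signs can cancel, and this permits a positive $a$. These two cases give the theorem.

\begin{thm}[\citealp{kim2022}, Theorem 13]\label{thm:main}
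Fix $p\ge1$ and $\Delta_1>0$, and let $\Theta$ be the class of statistics $\thetav:\Xc^n\to\Real^p$ with $\Delta_1(\thetav)\le\Delta_1$.
\begin{itemize}
\item[(i)] Given $\mu>0$, the mechanism $\Mv_{\Lap}(\cdot;b)$ is $\mu$-GDP for all $\thetav\in\Theta$ exactly when $b\ge b_\mu^{\Delta_1}$.
\item[(ii)] Given $b>0$, it is $\mu$-GDP for all $\thetav\in\Theta$ exactly when $\mu\ge-2\Phi^{-1}\{\frac12e^{-\Delta_1/(2b)}\}$.
\item[(iii)] Let $p\ge2$ and $\mu>0$. For each individual $\thetav\in\Theta$, the condition $b\ge b_\mu^{\Delta_1}$ is sufficient for $\mu$-GDP, but there is a $\thetav\in\Theta$ for which it is not necessary.
\end{itemize}
\end{thm}

The statistic that we exhibit for part (iii) has $L_1$-sensitivity equal to $\Delta_1$, so the improvement is not due to slack in the definition of $\Theta$.

\subsection{Calibration to a given statistic}

Part (iii) raises the question of which statistics allow a smaller scale. The lemma answers it.

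\begin{cor}\label{cor:opt}
Let $\mu>0$, and let $\thetav$ have sensitivities $\Delta_r=\Delta_r(\thetav)$, with $0<\Delta_1<\infty$. Define $a\ge0$ by $\Phi(-a)=\Delta_2/(2\Delta_1)$. Then $\Mv_{\Lap}(\cdot;b)$ is $\mu$-GDP for all $b\ge\Delta_1/H(\mu,a)$. Moreover, $b_\mu^{\Delta_1}$ is the smallest $\mu$-GDP scale for $\thetav$ if and only if $\Delta_2=\Delta_1$.
\end{cor}

The scale in the corollary has a closed form, since $H(\mu,a)=\mu h(a)$ for $\mu\le2a$, and $H(\mu,a)=2ah(a)+2\log\{\Phi(-a)/\Phi(-\mu/2)\}$ otherwise. One can do better when $\E|W|$ is known exactly.

\begin{example}\label{ex:freq}
Let $\thetav$ be a frequency table with $p\ge2$ disjoint categories that cover $\Xc$. The nonzero elements of $\Sc_{\thetav}$ are differences $\ev_i-\ev_j$ of standard basis vectors, so that $\Delta_1=2$, $\|\vv\|_1=2/b$ and $\E|W|=1/b$. By Lemma~\ref{lem:shift}(i) with $a_*=\Phi^{-1}(3/4)$, every $b\ge2/H(\mu,a_*)$ gives $\mu$-GDP. For $\mu\le2a_*\approx1.35$, this condition is
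\[
 b\ge\frac1{2\phi(a_*)\mu}\approx\frac{1.5734}{\mu}.
\]
At $\mu=1$, where $b_\mu^{\Delta_1}\approx2.07$, the noise variance is reduced by about $42\%$.
\end{example}

\section{Dominance of the rank-deficient James--Stein mechanism}\label{sec:js}

In this section, we turn to Gaussian noise. Let the columns of the $p\times d$ matrix $\Uv$ be any orthonormal basis of $\operatorname{span}(\Sc_{\thetav})$, and let $\Qv=\Uv(\Iv_d-d^{-1}\mathbf 1_d\mathbf 1_d^\top)\Uv^\top$, an orthogonal projection of rank $d-1$. The ordinary, rank-deficient, and rank-deficient James--Stein mechanisms of \citet{kim2022} are
\begin{gather*}
 \Mv_G(S)=\thetav(S)+N_p(\mathbf 0,\sigma^2\Iv_p),\qquad
 \Mv_r(S)=\thetav(S)+N_p(\mathbf 0,\sigma^2\Uv\Uv^\top),\\
 \Mv_{rJS}(S)=\Mv_r(S)-(d-3)\sigma^2\,\frac{\Qv\Mv_r(S)}{\|\Qv\Mv_r(S)\|_2^2}.
\end{gather*}
The last formula is their Definition 3 with the shrinkage map written out: it shrinks the entries of $\Uv^\top\Mv_r(S)$ toward their average. Such shrinkage originates with \citet{james1961}, and was applied to private releases by \citet{balle2018}. Utility is measured by the cost $L_2(\Mv(S))=\E\|\Mv(S)-\thetav(S)\|_2^2$.

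\begin{thm}[\citealp{kim2022}, Theorem 6]\label{thm:js}
Let $\mu>0$, $d<p$ and $0<\Delta_2(\thetav)<\infty$, and set $\sigma=\Delta_2(\thetav)/\mu$. Then $\Mv_G$ and $\Mv_r$ are $\mu$-GDP, and $L_2(\Mv_r(S))<L_2(\Mv_G(S))$ for every $S$. If $d\ge4$, then $\Mv_{rJS}$ is also $\mu$-GDP, and $L_2(\Mv_{rJS}(S))<L_2(\Mv_r(S))$ for every $S$.
\end{thm}

The original proof uses the unbiased risk estimate of \citet{stein1981} and a series for an inverse moment of the noncentral $\chi^2$ distribution. Only one case of Stein's identity is needed, and we obtain it by rescaling an integral, which avoids integrating by parts across a singularity. This is a minor variant of the classical argument, and we claim no novelty for it.

\section{Discussion}\label{sec:disc}

In this article, we obtained the calibration theorem without finding most powerful tests. A crude bound gives the sharp constant because, for $\vv=H(\mu,0)\ev_1$ and the test that rejects when $x_1>v_1/2$, the bound \eqref{eq:diff} with $a=0$ is an equality along the whole segment, and the quantile $z(t)$ runs exactly through $[-\mu/2,\mu/2]$.

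The smaller scales in Corollary~\ref{cor:opt} and Example~\ref{ex:freq} are sufficient, and we do not claim that they are minimal. The exact bivariate trade-off function of \citet{kim2022} remains the tool for computing the minimal scale for frequency tables numerically.

\appendix

\section{Proofs for Section~\ref{sec:lap}}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
(i) Write $H=H(\mu,a)$ and fix a test $\psi$. If $\psi=0$ a.e.\ or $\psi=1$ a.e., then \eqref{eq:test} is trivial. Otherwise
\[
 u(t)=\E\psi(\Xv+t\vv)=\int\psi(\xv)f(\xv-t\vv)\,d\xv
\]
lies in $(0,1)$, and we must show that $z=\Phi^{-1}(u)$ satisfies $z(1)-z(0)\le\mu$.

At each $t$, the difference quotients of $f(\xv-t\vv)$ converge for a.e.\ $\xv$, and for steps of size at most $1$ they are bounded by $\|\vv\|_1e^{\|\vv\|_1}f(\xv-t\vv)$. Dominated convergence gives $u'(t)=\E[\psi(\Xv+t\vv)W]$. As $\E W=0$, we may subtract any constant from $\psi$ in this formula. Subtracting $0$, $1$ and $\frac12$ in turn, and using $|W|\le H$ and $\frac12\E|W|\le H\Phi(-a)$, we get
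\begin{equation}\label{eq:diff}
 |u'|\le H\min\{u,\ 1-u,\ \Phi(-a)\}=H\,\Phi\{-(|z|\vee a)\}.
\end{equation}
On the other hand, $|u'|=\phi(z)|z'|\ge\phi(|z|\vee a)|z'|$. Hence $h(|z|\vee a)|z'|\le H$, and the mean value theorem yields
\[
 \int_{z(0)}^{z(1)}h(|s|\vee a)\,ds\ \le\ H\ =\int_{-\mu/2}^{\mu/2}h(|s|\vee a)\,ds.
\]
The integrand is a positive, nondecreasing function of $|s|$. Among intervals of length $\mu$, its integral is therefore smallest on $[-\mu/2,\mu/2]$, and on any longer interval it exceeds $H$. Thus $z(1)-z(0)\le\mu$.

(ii) Suppose $v_i\ne0$. The test that rejects when $\sgn(v_i)x_i>|v_i|/2$ has size $q=\frac12e^{-|v_i|/2}$ and power $1-q$. By \eqref{eq:test}, $q\ge\Phi(-\mu/2)$, that is, $|v_i|\le H(\mu,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use \eqref{eq:reduce} and \eqref{eq:H} throughout. Fix $x^\circ\in\Xc$. For $\wv\in\Real^p$, let $\thetav_{\wv}(S)$ equal $\wv$ if the first record of $S$ is $x^\circ$, and $\mathbf 0$ otherwise. Its sensitivity space contains $\wv$ and is contained in $\{\mathbf 0,\pm\wv\}$.

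(i) If $b\ge b_\mu^{\Delta_1}$ and $\thetav\in\Theta$, every $\vv\in\Sc_{\thetav}/b$ satisfies $\E|W|\le\|\vv\|_1\le H(\mu,0)$, so Lemma~\ref{lem:shift}(i) applies with $a=0$. Conversely, if the mechanism is $\mu$-GDP for $\thetav_{\wv}$ with $\wv=\Delta_1\ev_1$, then Lemma~\ref{lem:shift}(ii) gives $\Delta_1/b\le H(\mu,0)$.

(ii) Solve the inequality $b\ge b_\mu^{\Delta_1}$ of part (i) for $\mu$.

(iii) Sufficiency is contained in part (i). Now take $\thetav_{\wv}$ with $\wv=\frac{\Delta_1}2(\ev_1-\ev_2)$, let $a>0$ satisfy $\Phi(-a)=\frac14$, and put $b=\Delta_1/H(\mu,a)<b_\mu^{\Delta_1}$. For $\vv=\pm\wv/b$ we have $\|\vv\|_1=H(\mu,a)$ and $\E|W|=\frac12H(\mu,a)$. By Lemma~\ref{lem:shift}(i), the mechanism is $\mu$-GDP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $b\ge\Delta_1/H(\mu,a)$, every $\vv\in\Sc_{\thetav}/b$ satisfies $\|\vv\|_1\le H(\mu,a)$ and
\[
 \E|W|\le(\E W^2)^{1/2}=\|\vv\|_2\le\Delta_2/b\le2\Phi(-a)H(\mu,a),
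\]
so Lemma~\ref{lem:shift}(i) gives $\mu$-GDP. If $\Delta_2<\Delta_1$, then $a>0$ and $\Delta_1/H(\mu,a)<b_\mu^{\Delta_1}$. If $\Delta_2=\Delta_1$, the inequality $\|\wv\|_2^2\le\|\wv\|_1\|\wv\|_\infty$ shows that $\Delta_\infty=\Delta_1$. Lemma~\ref{lem:shift}(ii) then forces $b\ge b_\mu^{\Delta_1}$ for every $\mu$-GDP scale $b$.
\end{proof}

\section{Proof for Section~\ref{sec:js}}

\begin{proof}[Proof of Theorem~\ref{thm:js}]
Two normal vectors with covariance $\sigma^2\Iv$ and mean difference $\wv$ have trade-off function $G_{\|\wv\|_2/\sigma}$, as one sees by rotating $\wv$ onto the first axis. Hence $\Mv_G$ and $\Uv^\top\Mv_r$ are $\mu$-GDP. The remaining component $(\Iv_p-\Uv\Uv^\top)\Mv_r$ is the same constant for neighboring data sets, so $\Mv_r$ is $\mu$-GDP. So is $\Mv_{rJS}$, because a test based on it is a test based on $\Mv_r$. Also $L_2(\Mv_r(S))=d\sigma^2<p\sigma^2=L_2(\Mv_G(S))$.

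Let $k=d-1\ge3$, and write $\Qv=\Vv\Vv^\top$, where $\Vv$ has $k$ orthonormal columns in the range of $\Uv$. Then $\Yv=\Vv^\top\Mv_r(S)/\sigma\sim N_k(\etav,\Iv_k)$ with $\etav=\Vv^\top\thetav(S)/\sigma$. The moment $J=\E\|\Yv\|_2^{-2}$ is positive, and is finite because $k\ge3$. With $\phi_k$ the density of $N_k(\mathbf 0,\Iv_k)$, a change of variables gives
\[
 \int\|\yv\|_2^{-2}\,\phi_k(t\yv-\etav)\,d\yv=t^{2-k}J\qquad(t>0).
\]
For $t\ge\frac12$, the $t$-derivative of the integrand is bounded by a constant multiple of the integrable function $\|\yv\|_2^{-1}e^{-\|\yv\|_2^2/32}$. We may therefore differentiate at $t=1$, which gives $\E[(\Yv-\etav)^\top\Yv/\|\Yv\|_2^2]=(k-2)J$. Since $\Mv_{rJS}(S)=\Mv_r(S)-(k-2)\sigma\Vv\Yv/\|\Yv\|_2^2$, expanding the square yields
\[
 L_2(\Mv_{rJS}(S))=\sigma^2\{d-2(k-2)^2J+(k-2)^2J\}<d\sigma^2.\qedhere
\]
\end{proof}

\end{document}
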